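# When Exposure Adds Up: How Many Servers It Takes to Stop an Epidemic in the M/M/c Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much spare capacity a service facility needs so that its waiting line cannot sustain an epidemic. We study an $M/M/c$ queue in which customers are exposed only while they wait. A susceptible customer is infected when the *sum* of their overlaps with infectious customers exceeds a threshold $\ell$. We derive the exact infection probability under first-come, first-served (FCFS). We also identify the number that separates extinction from persistence in a large, well-mixed community without immunity, whose members visit $\nu$ times per infectious period.

Let the offered load $a$ grow with $\ell$, $\nu$ and the service rate $\mu$ fixed. Under FCFS, the usual criterion based on one infectious customer asks for about $(\log a)/(\mu\ell)$ spare servers, but the true requirement is an explicit multiple of $\sqrt a$. Our main theorem optimizes over non-preemptive disciplines that do not observe service times, infection statuses, individual thresholds or the current prevalence. The least sufficient number of spare servers is
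$$(2+o(1))\sqrt{\frac{\nu a}{\mu\ell\log a}}.$$
This also holds for a random threshold $\Theta$ with $\mathbb E[\Theta^{-2}]<\infty$ and harmonic mean $\ell$. In contrast, for a fixed threshold, $O(\log^2 a)$ spare servers suffice if the discipline can be tuned to the prevalence.

## 1 Introduction

Queueing models of infection are meant to tell a manager when a service facility is safe to operate. Two measures have been proposed for this purpose. Perlman and Yechiali [8] use $\mathbb E[Q(Q-1)]$, where $Q$ is the number of customers present. Kang et al. [5] use $R_0^{\rm sys}$, the mean number of infections caused by a single infectious customer. Newman and Pender [7] allow a proportion $p$ of the arrivals to be infectious, and compute the infection probability in the $M/M/1$ queue when infection requires one overlap longer than $\ell$. Their open directions include many-server queues and thresholds that account for the time spent with all infectious customers.

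These papers treat the prevalence $p$ as given. The purpose of an intervention, however, is to drive the prevalence to zero. When infection requires one long overlap, $R_0^{\rm sys}$ decides whether this happens. When overlaps add up, many short contacts can infect a customer although none would do so alone. A line can then look harmless with one infectious customer and still sustain an established epidemic.

In this paper, we let the infections produced by the queue feed back into its arrivals. We then find the capacity that eliminates the disease under the best order of service.

### 1.1 Contributions of the paper

We answer four questions for the waiting line of the $M/M/c$ queue.

- What is the probability of infection when exposure accumulates? (Theorem 3.2)
- Which quantity decides whether the line sustains an epidemic? (Theorem 4.1)
- How many servers stop the epidemic, under FCFS and under the best discipline? (Theorems 4.2 and 5.6)
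- How much capacity can be saved by knowing the prevalence? (Theorem 6.1)

For a fixed threshold $\ell$ and offered load $a\to\infty$, the answers on staffing are as follows.

| Goal | Discipline | Spare servers |
|---|---|---|
| A lone case causes less than one new case | FCFS | $\sim(\log a)/(\mu\ell)$ |
| Extinction from every prevalence | FCFS | $\sim\beta_*\sqrt a$ |
| Extinction from every prevalence | best one fixed in advance | $\sim2\sqrt{\nu a/(\mu\ell\log a)}$ |
| Extinction from every prevalence | tuned to the prevalence | $O(\log^2a)$ |

The third row is our main result. It shows that no fixed order of service can close the gap between the first two rows. Its lower bound holds even for a scheduler who knows all future arrival and service epochs.

### 1.2 Comparison to prior work

**Infection in queues.** Kang et al. [5] compute $R_0^{\rm sys}$ for the $M/M/c$ queue with exponential thresholds and show that priorities can lower it. They point out that their measure does not include feedback from the community. Newman and Pender [7] show that, given the sojourn time, the numbers of long overlaps with earlier and with later customers are Poisson. Our Lemma 3.1 is the point process form of their observation. To our knowledge, the dose distribution and the staffing laws obtained here are new.

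**Accumulated doses.** It is known that dose thresholds can let a disease persist although a single case cannot start an outbreak; see Dodds and Watts [2], Joh et al. [4] and St-Onge et al. [9]. Theorem 4.1 establishes the corresponding persistence threshold for our model. St-Onge et al. also observe that exposure times with a Pareto tail of index one make the infection probability linear in the prevalence. In those papers the exposures are an input. In a queue they are created by congestion, and the difficulty is to determine how far a scheduler can redistribute them.

**Staffing and priorities.** Square-root staffing is usually justified by the probability of delay, as in Halfin and Whitt [3]. Here it arises as an epidemic threshold. The rule that approaches our lower bound is the delay dependent priority rule of Kleinrock [6], with rates drawn at random to produce a truncated Pareto tail of index one.

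### 1.3 Notation of the paper

- The arrival rate is $\lambda$, and each of the $c$ servers has rate $\mu$. The offered load is $a=\lambda/\mu$, and the number of spare servers is $s=c-a>0$.
- We put $\rho=a/c$, $\delta=c\mu-\lambda=s\mu$ and $n=1/(1-\rho)=c/s$.
- $C$ is the Erlang probability that an arrival must wait.
- A tagged customer has waiting time $W$ and overlap $O_i$ with customer $i$. Their total exposure is $X=\sum_iO_i$, and their number of contacts is $K=\#\{i:O_i>0\}$.

### 1.4 Organization of paper

Section 2 describes the model. Section 3 computes the infection probability under FCFS. Section 4 embeds the queue in a community and finds the FCFS staffing level. Section 5 proves the main theorem. Section 6 gives a numerical example and treats known prevalence, and Section 7 concludes.

## 2 Stochastic Infection Model

Customers wait in a common room and are served in private, so $O_i$ is the time that the tagged customer and customer $i$ spend in line together. Whenever a server is free and the line is not empty, a *discipline* selects a waiting customer, who is then served without interruption. The discipline may use independent randomization and the history of the line since it was last empty. It observes nothing else.

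Each customer is infectious with probability $p$, independently of everything else, and $\xi_i$ is the indicator of this event. The tagged customer receives the dose
$$D=\sum_i\xi_iO_i$$
and, if susceptible, is infected when $D>\Theta$. Newly infected customers do not transmit during the same visit.

The thresholds $\Theta$ are i.i.d. in $(0,\infty)$ and independent of the queue and the statuses. Throughout, we assume $\mathbb E[\Theta^{-2}]<\infty$ and put $\ell=1/\mathbb E[1/\Theta]$. This covers a fixed threshold $\Theta=\ell$ and lognormal thresholds. It excludes exponential thresholds.

For a discipline $\pi$, let $f_\pi(p)=\mathbb P(D>\Theta)$ for an arrival in steady state. This function is nondecreasing in $p$. We define
$$R_0^\pi=\mathbb E\big[\#\{i:O_i>\Theta\}\big],\qquad R_*^\pi=\sup_{0<p\le1}\frac{(1-p)f_\pi(p)}{p}.$$
The first number is $R_0^{\rm sys}$ for our model. The second is the largest number of new infections per infectious visit at any prevalence. Dominated convergence gives $f_\pi(p)/p\to R_0^\pi$ as $p\to0$, so $R_*^\pi\ge R_0^\pi$. Under the single-overlap rule of [7], a union bound shows that the two are equal.

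### 2.1 Reduction to a single fast server

The *reduced queue* has Poisson arrivals of rate $\lambda$ and independent Poisson *service epochs* of rate $c\mu$. At each epoch, the discipline removes one customer if any is present.

**Lemma 2.1.** *If $\tilde f_\pi$ is the infection probability in the stationary reduced queue, then $f_\pi=C\tilde f_\pi$.*

*Proof.* While the line is not empty, all servers are busy, so customers leave the line at rate $c\mu$. The periods during which the line is not empty are therefore i.i.d. copies of a busy period of the reduced queue. They contain a long-run proportion $C$ of the arrivals, and all other arrivals receive no dose. ∎

We use two standard facts about $C$. It decreases in $c$. Also, by [3], if $a\to\infty$ and $s/\sqrt a\to\beta\in(0,\infty)$, then
$$C\to\alpha(\beta)=\big(1+\beta\Phi(\beta)/\phi(\beta)\big)^{-1},$$
where $\Phi$ and $\phi$ are the standard normal distribution function and density. Together these imply $C\to1$ when $s=o(\sqrt a)$.

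**Lemma 2.2.** *In the reduced queue, under every discipline, $\mathbb E[X]=2\lambda/\delta^2$ and $\mathbb E[K^2]=O(n^6)$.*

*Proof.* The queue length satisfies $\mathbb P(Q\ge k)=\rho^k$. Exposure accumulates at total rate $Q(Q-1)$, so $\lambda\mathbb E[X]=\mathbb E[Q(Q-1)]=2\lambda^2/\delta^2$.

Let $Z$ be the number of customers in a busy period. If $Z>k$, then the first $k$ service intervals last longer than the first $k$ interarrival times. Chernoff's bound gives
$$\mathbb P(Z>k)\le\big(4\rho/(1+\rho)^2\big)^k\le e^{-k/(4n^2)}.$$
The busy period of the tagged customer is size-biased, so $\mathbb E[K^2]\le\mathbb E[Z^3]/\mathbb E[Z]=O(n^6)$. ∎

By Markov's inequality, every discipline satisfies
$$R_*^\pi\le\frac{2Ca}{s^2\mu\ell}.\tag{1}$$
The right side is the measure of [8], applied to the line and divided by $\lambda\ell$.

## 3 Probability of Infection under Accumulated Exposure

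In this section the discipline is FCFS. We first describe all the overlaps of a tagged customer at once.

**Lemma 3.1.** *In the reduced queue, $W$ is exponential with rate $\delta$. Given $W$, the positive overlaps with infectious customers form a Poisson process of rate $2\lambda p$ on $(0,W)$.*

*Proof.* The tagged customer arrives at time $0$ and finds $k$ customers with probability $(1-\rho)\rho^k$. These leave at times $t_1<\dots<t_k$, which are their overlaps, and the tagged customer leaves at a time $w>t_k$. The joint density is
$$(1-\rho)\rho^k(c\mu)^{k+1}e^{-c\mu w}=\delta e^{-\delta w}\cdot\lambda^ke^{-\lambda w}.$$
Thus $W$ is exponential, and given $W=w$ the $t_i$ form a Poisson process of rate $\lambda$ on $(0,w)$.

Later arrivals are independent of these variables, and one at time $u<w$ has overlap $w-u$. They contribute an independent Poisson process of the same rate. Superposition and thinning finish the proof. ∎

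Adding up these points shows that a positive dose is a mixture of exponential random variables.

**Theorem 3.2.** *Let $b=\delta+2\lambda p$ and $r=2\lambda p/b$. In the FCFS $M/M/c$ queue, for every $x\ge0$,*
$$\mathbb P(D>x)=C(1-r)\sum_{j=1}^\infty\frac{(rj)^je^{-rj}}{j!}\,e^{-bx/j}.\tag{2}$$
*For a fixed threshold, $f(p)$ is the value at $x=\ell$, and $R_0=2C(a/s)e^{-s\mu\ell}$.*

*Proof.* By Lemma 2.1 we may work in the reduced queue. The infectious overlaps are the points of a Poisson process stopped at an independent exponential time. Their number $K_I$ satisfies $\mathbb P(K_I=k)=(1-r)r^k$. Given $K_I=k$, their successive gaps, starting from zero, are independent exponentials of rate $b$. Hence $bD$ is distributed as $\sum_{j=1}^kjE_j$, with independent unit exponentials $E_j$.

Partial fractions give
$$P_k(y):=\mathbb P\Big(\sum_{j=1}^kjE_j>y\Big)=\sum_{j=1}^k\frac{(-1)^{k-j}j^k}{j!\,(k-j)!}\,e^{-y/j}.$$
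For fixed $y$ and small $r$, absolute convergence lets us sum over $k$ first:
$$\sum_{k\ge1}r^kP_k(y)=\sum_{j\ge1}\frac{(rj)^je^{-rj}}{j!}\,e^{-y/j}.$$
Both sides are analytic in a neighborhood of $0<r<1$, because $P_k\le1$, $j^j/j!\le e^j$ and $re^{1-r}<1$. The identity therefore holds on this whole interval, which proves (2).

Finally, Lemma 3.1 with $p=1$ gives $R_0=2C\lambda\,\mathbb E[(W-\ell)^+]$, which is the stated value. ∎

*Remark.* With $c=1$ and the factor $C$ removed, (2) is the dose distribution in the $M/M/1$ queue of [7], where exposure continues during service.

## 4 Persistence in the Community

We now let the queue determine the prevalence. A community of $N$ people evolves in rounds.

1. Each person visits the facility with probability $v$, independently.
2. The visitors arrive at an empty facility in uniformly random order, at the points of a Poisson process of rate $\lambda$. They draw new thresholds.
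3. After all have left, each infectious person becomes susceptible with probability $\gamma$, independently. The newly infected visitors become infectious.

We assume $v,\gamma>0$ and $v+\gamma\le1$. The mean number of visits per infectious period is $\nu=v/\gamma$. Let $I_t$ be the number of infectious people after $t$ rounds. The facility is held fixed as $N\to\infty$.

### 4.1 The persistence threshold

**Theorem 4.1.** *Fix a discipline.*

*(i) If $\nu R_*<1$, there is $\kappa<1$ such that $\mathbb P(I_t>0)\le N\kappa^t$ for all large $N$, all $t$ and every initial state.*

*(ii) If $\nu R_*>1$, there are $p_0\in(0,1)$ and $\eta>0$ such that, for all large $N$ and $I_0\ge p_0N$,*
$$\mathbb P(I_u\ge p_0N\text{ for all }u\le t)\ge1-te^{-\eta N}.$$

*Part (i) remains true if a round with $I$ infectious people uses a discipline $\pi_p$ depending on $p=I/(N-1)$, and $R_*$ is defined from $f(p)=f_{\pi_p}(p)$.*

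*Proof.* Extend the arrival stream indefinitely and cut it into i.i.d. cycles at the arrivals to an empty facility. The number $Z$ of customers in a cycle has an exponential moment, and its law does not depend on the discipline. The cycle containing customer $j$ has size $Z_{(j)}$, with $\mathbb P(Z_{(j)}=z)\le z\,\mathbb P(Z=z)$. Its moments are thus bounded uniformly in $j$. In part (i), implied constants depend only on the law of $Z$. In particular, $f(p)\le p\,\mathbb E[K]=O(p)$.

(i) Suppose $1\le I\le N-1$, put $p=I/(N-1)$, and condition on there being $m$ visitors.

First give the customers independent statuses with parameter $p$. By Wald's identity, the cycles up to and including that of customer $m$ contain on average $(m+O(1))f(p)$ customers with $D>\Theta$. Stopping the arrivals at $m$ changes only the last cycle. In it, the mean number of positive doses is at most $p\,\mathbb E[Z_{(m)}^2]$. So the mean number of visitors with $D>\Theta$ is at most $mf(p)+O(p)$.

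In the actual model, each visitor is susceptible with probability $1-I/N$. Given this, their $K$ contacts are sampled without replacement from the other $N-1$ people. Couple this with sampling with replacement, by redrawing among the unchosen people whenever a draw has already been chosen. Draw $k$ is redrawn with probability $(k-1)/(N-1)$. Given a redraw, one of the two people involved is infectious with probability at most $2p$. The two doses therefore differ with probability at most $p\,\mathbb E[K^2]/(N-1)$. Summed over the visitors, this is $O(p)$.

Since $\mathbb E[m]=vN$ and $N-I=(N-1)(1-p)+1$, the mean number of new infections is at most
$$v(N-I)f(p)+O(p)\le\big(vR_*+O(1/N)\big)I.$$
Hence $\mathbb E[I_{t+1}\mid I_t]\le(1-\gamma+vR_*+O(1/N))I_t$, which also holds for $I_t\in\{0,N\}$. Iteration and Markov's inequality give (i).

(ii) Let $\Psi(p)=(1-\gamma)p+v(1-p)f(p)$, and choose $p_0$ with $\Psi(p_0)>p_0$. Since $f$ is nondecreasing and $v\le1-\gamma$, we have $\Psi(p)\ge\Psi(p_0)$ for $p\ge p_0$.

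Suppose $p=I/N\ge p_0$. Give all $N$ people independent statuses with parameter $p$, and fix a small $\varepsilon>0$. By Chernoff bounds, the following hold outside an event whose probability is exponentially small in $N$, uniformly in $p$:

- at least $((1-\gamma)p-\varepsilon)N$ people remain infectious;
- at least $(v-\varepsilon)N$ people visit;
- the first $k=\lfloor(v-2\varepsilon)N/\mathbb E[Z]\rfloor$ cycles contain fewer than $(v-\varepsilon)N$ customers;
- these cycles produce at least $k\big((1-p)f(p)\mathbb E[Z]-\varepsilon\big)$ new infections.

For the last item, the numbers of infections in the cycles are i.i.d. and bounded by the cycle sizes. For small enough $\varepsilon$, these events leave at least $p_0N$ people infectious.

We recover the actual model by conditioning on exactly $I$ people being infectious at the start. This event has probability at least $1/(N+1)$, since $I$ is the mode of the binomial distribution. A union bound over the rounds gives (ii). ∎

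### 4.2 Staffing under first-come, first-served

From now on $a\to\infty$, while $\mu$, $\nu$ and the law of $\Theta$ are fixed. Among the values $s=c-a>0$ with $c$ an integer, we define:

- $s_0$, the least with $\nu R_0^{\rm FCFS}<1$;
- $s_{\rm FCFS}$, the least with $\nu R_*^{\rm FCFS}<1$;
- $s_{\rm opt}$, the least with $\nu R_*^\pi<1$ for some discipline $\pi$.

**Theorem 4.2.** *Let*
$$\psi(\beta)=\alpha(\beta)\sup_{0<p\le1}\frac{1-p}{p}\,\mathbb E\Big[e^{-\beta\sqrt{\mu\Theta/p}}\Big],\qquad\beta_*=\inf\{\beta>0:\nu\psi(\beta)<1\}.$$
*Then $0<\beta_*<\infty$ and $s_{\rm FCFS}\sim\beta_*\sqrt a$. For a fixed threshold, $s_0\sim(\log a)/(\mu\ell)$.*

*Proof.* The claim about $s_0$ follows from $R_0=2C(a/s)e^{-s\mu\ell}$, since $C\to1$ when $s=O(\log a)$.

Suppose $s/\sqrt a\to\beta\in[0,\infty)$. In the reduced queue, Lemma 3.1 gives
$$\mathbb E[D\mid W]=\lambda pW^2,\qquad\operatorname{Var}(D\mid W)=\tfrac23\lambda pW^3.$$
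As $\lambda W\to\infty$ in probability, $D/(\lambda pW^2)\to1$ in probability for each $p>0$. Also, $\lambda W^2=aE^2/(s^2\mu)$ for a unit exponential $E$. With $\alpha(0)=1$, we obtain
$$f(p)\to\alpha(\beta)\,\mathbb E\Big[e^{-\beta\sqrt{\mu\Theta/p}}\Big].$$
If $\beta=0$, this shows that $R_*\to\infty$.

Let $\beta>0$. The convergence is uniform on each interval $[\varepsilon,1]$, since $f$ is monotone and the limit is continuous. For small $p$,
$$\frac{f(p)}p\le\frac{\mathbb E[\Theta^{-2}]\,\mathbb E[D^2]}{p}=\mathbb E[\Theta^{-2}]\Big(\frac{24\lambda^2p}{\delta^4}+\frac{4\lambda}{\delta^3}\Big)=O(p+a^{-1/2}).$$
Hence $R_*\to\psi(\beta)<\infty$. The function $\psi$ is strictly decreasing, tends to infinity at zero, and tends to zero at infinity. The result follows. ∎

## 5 Staffing under the Best Discipline

We work in the reduced queue and rescale time so that service epochs have rate $1$ and arrivals have rate $\rho$. The threshold becomes $LT$, where $L=c\mu\ell$ and $T=\Theta/\ell$, so $\mathbb E[1/T]=1$. We write $\tilde R_*=R_*/C$ and $\Lambda=\log n$. In Lemmas 5.1–5.5 we assume
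$$n\to\infty,\qquad\frac{2n^2}{L\Lambda}\to B\in(0,\infty).\tag{3}$$
We will show that the least possible value of $\tilde R_*$ tends to $B$.

The intuition is as follows. A customer with many short overlaps is infected once $pX$ exceeds the threshold. For a fixed threshold, $\tilde R_*$ then behaves like $\sup_xx\,\mathbb P(X>x)/L$. No discipline changes $\mathbb E[X]\sim2n^2$. A busy period allows exposures up to about $n^3$, so this mean can be spread over about $\log n$ scales, and no more.

One obstacle remains. An overlap far longer than the threshold does no more harm than one just above it. A discipline might therefore hide much of the exposure among a few customers who wait together for a very long time. Lemma 5.2 rules this out.

### 5.1 A lower bound for every schedule

A *schedule* removes each customer at a service epoch after their arrival, and uses each epoch at most once. We require only that it be jointly stationary with the two Poisson processes and independent of the statuses and thresholds. It may leave epochs unused and may depend on the future.

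We use Campbell's formula [1]. It states that the stationary mean of a sum over the customers present equals the arrival rate times the mean integral of the summand over a tagged customer's wait.

Put $h=n^2\Lambda^{-3/2}$, so that $h=o(L)$. Call a waiting customer *recent* if they have waited at most $h$, and let $F(t)$ be the number of recent customers. Let $O_i'$ be the part of $O_i$ during which customer $i$ is recent, and put $X'=\sum_iO_i'$. Note that $O_i'\le h$.

In the next three lemmas, we consider schedules with $\tilde R_*\le B'$ for a constant $B'$.

**Lemma 5.1.** *Fix $\varepsilon\in(0,1)$ such that $J=\{\varepsilon\le T\le1/\varepsilon\}$ has positive probability. Uniformly in $0<p\le\varepsilon$,*
$$\mathbb P\big(pX'\ge(1+\varepsilon)LT,\ J\big)\le(1+o(1))\frac{B'p}{1-\varepsilon}.\tag{4}$$
*Consequently, $\mathbb P(X'\ge x)=O(L/x)$ uniformly in $x\ge n^2$.*

*Proof.* Condition on the schedule and on $T$. The sum $\sum_i\xi_iO_i'$ is at most $D$. It has mean $pX'$ and variance at most $phX'$. On the event in (4), Chebyshev's inequality bounds the conditional probability of $D\le LT$ by
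$$\frac{phX'}{(pX'-LT)^2}\le\frac{(1+\varepsilon)^2h}{\varepsilon^2pX'}\le\frac{2h}{\varepsilon^3L}=o(1).$$
Since $\tilde f(p)\le B'p/(1-\varepsilon)$, this proves (4).

For the last claim, take $p=2L/(\varepsilon x)$, which is at most $\varepsilon$ for large $n$. The event in (4) then contains $\{X'\ge x\}\cap J$, and $X'$ is independent of $T$. ∎

Random fluctuations keep recent customers in the line under every schedule, and anyone who waits long is exposed to them. This forces long waits to be rare.

**Lemma 5.2.** *For every $x>0$, $\liminf\mathbb P(F(0)>xn)\ge e^{-x}$.*

*Proof.* Let $M=\lceil\log\Lambda\rceil$, $g=h/M$ and $\bar h=n^2\Lambda$. The *net input* of an interval is its number of arrivals minus its number of service epochs. At the end of the interval, at least this many of its arrivals are still waiting.

Call a window of length $g$ *crowded* if the net input since its start is at least $\sqrt g$ throughout its second half. The drift over a window is $-g/n=o(\sqrt g)$. By Donsker's theorem, a window is crowded with probability at least some constant $\chi>0$ for large $n$.

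Divide the past of a time $t$ into consecutive windows of length $g$. Call $t$ *good* if, for every $m\ge M$, at least $\chi m/2$ of the last $m$ windows are crowded. The windows are independent, so Hoeffding's inequality gives
$$\mathbb P(0\text{ is not good})\le\sum_{m\ge M}e^{-\chi^2m/2}\to0.$$

Suppose a customer is in line at a good time and has waited $u>h$. They were present throughout $\lfloor u/g\rfloor\ge\max(M,u/(2g))$ windows. During the second half of each crowded one, at least $\sqrt g$ other customers were recent. For this customer, therefore,
$$X'\ge\frac\chi2\cdot\frac u{2g}\cdot\frac g2\cdot\sqrt g=\frac{\chi u\sqrt g}{8}.$$
For large $n$, the right side exceeds $n^2$.

Let $G$ count the customers in line at time $0$ who have waited a time in $(h,\bar h]$. Campbell's formula and Lemma 5.1 give
$$\mathbb E[G;\,0\text{ good}]\le\int_h^{\bar h}\mathbb P\Big(X'\ge\frac{\chi u\sqrt g}8\Big)du=O\Big(\frac L{\sqrt g}\log\frac{\bar h}h\Big)=O\Big(\frac{n(\log\Lambda)^{3/2}}{\Lambda^{1/4}}\Big).$$
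Thus $G/n\to0$ in probability.

Let $S(u)$ be the net input of $(-u,0]$. Then $F(0)+G\ge\sup_{u\le\bar h}S(u)$. The unrestricted supremum satisfies $\mathbb P(\sup_{u\ge0}S(u)\ge k)=\rho^k$. Moreover, $\rho^{-S(u)/2}$ is a supermartingale with mean $e^{-(1-\sqrt\rho)^2u}$. By the maximal inequality, the two suprema differ with probability at most
$$\mathbb P\Big(\sup_{u\ge\bar h}S(u)\ge0\Big)\le e^{-\bar h/(4n^2)}\to0.$$
So $n^{-1}\sup_{u\le\bar h}S(u)$ converges in distribution to a unit exponential, and the lemma follows. ∎

We can now account for the full mean exposure using short overlaps alone.

**Lemma 5.3.** *We have $B'\ge B$. Hence $\liminf\tilde R_*\ge B$ for every sequence of schedules.*

*Proof.* A customer is recent for at most $h$ units of time, and $hn\Lambda\le n^3$. Campbell's formula gives
$$\mathbb E\big[F(0)\min(F(0)-1,n\Lambda)\big]=\rho\,\mathbb E\Big[\int_0^{\min(W,h)}\min(F(t)-1,n\Lambda)\,dt\Big]\le\mathbb E[\min(X',n^3)].$$
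In the middle expression, the tagged customer arrives at time $0$. Lemma 5.2 and Fatou's lemma show that the left side is at least $(2-o(1))n^2$. Therefore
$$\mathbb E[\min(X',n^3)]\ge(2-o(1))n^2.\tag{5}$$

Divide (4) by $p^2$ and integrate over $\varepsilon L/n^3\le p\le\varepsilon$. On $J$, the substitution $w=1/p$ gives
$$\int_{\varepsilon L/n^3}^{\varepsilon}\mathbf 1\{pX'\ge(1+\varepsilon)LT\}\frac{dp}{p^2}\ge\frac{\min(X',n^3)}{(1+\varepsilon)LT}-\frac1\varepsilon.$$
By (5) and the independence of $T$,
$$\frac{(2-o(1))n^2}{(1+\varepsilon)L}\,\mathbb E[1/T;J]-\frac1\varepsilon\le(1+o(1))\frac{B'}{1-\varepsilon}\log\frac{n^3}L.$$
By (3), $\log(n^3/L)\sim\Lambda$. Divide by $\Lambda$, let $n\to\infty$, and then let $\varepsilon\to0$. This gives $B\le B'$. Applying this along subsequences proves the second claim. ∎

### 5.2 A discipline that approaches the bound

Fix $\varepsilon\in(0,1/6)$ and put
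$$y=n^{1-6\varepsilon},\qquad z=n^{1-\varepsilon},\qquad\tau=n^{2-4\varepsilon}.$$
Each arrival independently draws a ticket $Y\in[1,y]$ with $\mathbb P(Y\ge x)=1/x$ for $1\le x\le y$. Its mean is $H=1+\log y$. A customer's *score* is the time since their arrival divided by their ticket. The *lottery rule* always selects the waiting customer with the highest score.

Let the tagged customer arrive at time $0$ with ticket $Y$. Let $Q(t)$ be the queue length, including the tagged customer, and put $q=Q(0)$.

**Lemma 5.4.** *Under the lottery rule, there is an event $\mathcal E$ on which*
$$W\le\tau\qquad\text{and}\qquad X\le VY,\quad\text{where }V=(q+z)\Big(\frac q{\rho H}+40z\Big).$$
*The probability of $\mathcal E^c$ decays faster than every power of $n$.*

*Proof.* Let $A_i$ and $Y_i$ be the arrival times and tickets. For integers $0\le k\le n^{1+\varepsilon}$, put
$$U_k(t)=\#\{i:A_i\le t<A_i+kY_i\}.$$
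This counts the customers with score below $k$, whether or not they have been selected. Let $\mathcal E$ be the event that, for all these $k$:

(a) $q\le n^{1+\varepsilon}$, and $|Q(t)-q|\le z$ for $|t|\le\tau$;

(b) $|U_k(t)-\rho kH|\le z$ for $|t|\le\tau$;

(c) every interval of length $20z$ in $[0,\tau]$ contains more than $10z$ of the points $A_i+kY_i$.

We first bound $\mathbb P(\mathcal E^c)$. The variable $q-1$ is geometric with mean $\rho n$. Changes in $Q$ are bounded by the oscillation of the net input. Over $[-\tau,\tau]$, the net input has drift $O(n^{1-4\varepsilon})$ and standard deviation $O(n^{1-2\varepsilon})$. The maximal form of Chernoff's bound therefore handles (a).

Apart from the tagged customer, $U_k(t)$ is Poisson with mean $\rho kH\le n^{1+\varepsilon}H$. Both $\{A_i\}$ and $\{A_i+kY_i\}$ are Poisson processes of rate $\rho$. Apply Chernoff's bound to $U_k$ at integer times and to the counts of these processes in intervals with integer endpoints. The counts in unit intervals control $U_k$ between integers. There are polynomially many such events, and each fails with probability at most $e^{-n^\zeta}$ for some $\zeta>0$. This handles (b) and (c).

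Now work on $\mathcal E$ with $n$ large. Let $k=\lfloor(q-3z)^+/(\rho H)\rfloor$, and call a customer *ready* if their score is at least $k$. If $k\ge1$, then for $|t|\le\tau$,
$$Q(t)\ge q-z>\rho kH+z\ge U_k(t).$$
So a ready customer is always waiting, and only ready customers are selected during $(-\tau,\tau]$. The latter statement is trivial if $k=0$.

For $0\le t\le\tau$, every customer counted by $U_k(t)$ arrived after $-\tau$, because $ky<\tau$. All of them are thus still waiting. The number of ready customers in line is then
$$Q(t)-U_k(t)\le q+2z-\rho kH\le5z+H\le6z.\tag{6}$$

Suppose the tagged customer is still waiting at $t=(k+40z)Y$, which is less than $\tau$. Throughout $(t-20z,t]$ their score exceeds $k+20z$. By (c), more than $10z$ customers become ready in this interval. Since all tickets are at least $1$, their scores stay below $k+20z$ up to time $t$. None of them can have been selected, which contradicts (6).

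Hence $W\le(k+40z)Y\le\tau$. By (a), $X\le(q+z)W\le VY$. ∎

**Lemma 5.5.** *The lottery rule satisfies $\limsup\tilde R_*\le B/\big((1-\varepsilon)(1-6\varepsilon)\big)$.*

*Proof.* By Lemma 5.4,
$$\tilde f(p)\le\mathbb P\big(pVY>(1-\varepsilon)LT\big)+\mathbb P\big(\mathcal E,\ D-pX>\varepsilon LT\big)+\mathbb P(\mathcal E^c,\ D>0).$$
We bound each term uniformly in $p$.

The queue length does not depend on the tickets, so $V$, $Y$ and $T$ are independent. We have $\mathbb P(Y>x)\le1/x$ for all $x>0$. Also $\mathbb E[V]\sim2n^2/H$, because $\mathbb E[q^2]\sim2n^2$ and $zH=o(n)$. The first term is therefore at most
$$\frac{p\,\mathbb E[V]}{(1-\varepsilon)L}=p\,\frac{B+o(1)}{(1-\varepsilon)(1-6\varepsilon)}.$$

On $\mathcal E$ every overlap is at most $\tau$, so the conditional variance of $D$ is at most $p\tau X$. Lemma 2.2 gives $\mathbb E[X]\le2n^2$ in the rescaled time. By Chebyshev's inequality, the second term is at most
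$$\frac{2p\tau n^2\,\mathbb E[T^{-2}]}{\varepsilon^2L^2}=p\cdot O(n^{-4\varepsilon}\Lambda^2).$$

The third term is at most $p\,\mathbb E[K;\mathcal E^c]\le p\sqrt{\mathbb E[K^2]\,\mathbb P(\mathcal E^c)}$. This is $p\cdot o(1)$ by Lemmas 2.2 and 5.4. ∎

### 5.3 The optimal staffing level

We now return to the $M/M/c$ queue and combine the two bounds.

**Theorem 5.6.** *Fix $\mu$, $\nu$ and a threshold law with $\mathbb E[\Theta^{-2}]<\infty$ and harmonic mean $\ell$. If $a\to\infty$ and $s\sqrt{(\log a)/a}\to\beta\in[0,\infty)$, then*
$$\inf_\pi R_*^\pi\to\frac4{\beta^2\mu\ell},$$
*where the limit is infinite for $\beta=0$. Consequently,*
$$s_{\rm opt}\sim2\sqrt{\frac{\nu a}{\mu\ell\log a}}.$$

*Proof.* Since $s=o(\sqrt a)$, we have $C\to1$. If $\beta>0$, then $\log n\sim\frac12\log a$ and
$$\frac{2n^2}{L\log n}=\frac{2c}{s^2\mu\ell\log n}\to\frac4{\beta^2\mu\ell}.$$
So (3) holds with this value of $B$. Lemma 5.3 gives the lower bound. Lemma 5.5 with $\varepsilon\to0$ gives the upper bound.

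If $\beta=0$, fix $\beta'>0$ and choose integers $c'$ with $c'-a\sim\beta'\sqrt{a/\log a}$. For large $a$ we have $c'>c$. Add to the reduced queue an independent Poisson stream of unused service epochs, of rate $(c'-c)\mu$. Any discipline for $c$ servers then becomes a schedule for $c'$ servers. Lemma 5.3 gives $\liminf\inf_\pi R_*^\pi\ge4/(\beta'^2\mu\ell)$, and $\beta'$ is arbitrary.

Finally, the limit equals $1/\nu$ at $\beta=2\sqrt{\nu/(\mu\ell)}$. Every larger $\beta$ is sufficient for large $a$. No subsequence of sufficient staffing levels can have a smaller limit $\beta$. This proves the formula for $s_{\rm opt}$. ∎

At this staffing level, the best discipline improves on the bound (1) by a factor asymptotic to $\log\frac1{1-\rho}$. Thus the pair count of [8] locates the persistence threshold up to a logarithm. For a fixed threshold, by contrast, $R_0^{\rm FCFS}$ tends to zero here faster than every power of $a$.

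## 6 Numerical Insights and Extensions

### 6.1 A facility of moderate size

The gap between $R_0$ and $R_*$ does not require a very large system. Take $a=100$ and $c=104$, so that $C\approx0.594$. Let the mean service time be 10 minutes and the threshold be 15 minutes. Formula (2) gives the following approximate values under FCFS.

| Prevalence $p$ | $\to0$ | 0.005 | 0.02 | 0.06 | 0.20 |
|---|---|---|---|---|---|
| $(1-p)f(p)/p$ | 0.07 | 0.52 | 1.10 | 1.26 | 0.78 |

With one visit per infectious period, a lone case causes about $0.07$ new cases. Nevertheless, by Theorem 4.1, the line can sustain an established epidemic for a time exponential in the size of the community.

### 6.2 Extension to known prevalence

The lower bound arises because one discipline must work at every prevalence. We now show that this restriction accounts for nearly all of the required spare capacity.

**Theorem 6.1.** *Let the threshold $\ell$ be fixed, and suppose that $a\to\infty$ with $s\mu\ell\ge3000\log^2a$. Then there are disciplines $\pi_p$ such that $\sup_{0<p\le1}f_{\pi_p}(p)/p\to0$. In particular, Theorem 4.1(i) applies for every fixed $\nu$ and all large $a$.*

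*Proof.* We use the rescaled reduced queue of Section 5. Put $\omega=\log a$. Then $L=ns\mu\ell\ge3000n\omega^2$, and $n\le a$ for large $a$.

For $p\le1/(6n)$, use FCFS. Here $r\le2np\le1/3$. Let $k=\lceil\omega\rceil$. Infection requires either more than $k$ infectious contacts or an infectious overlap longer than $L/k$. By Lemma 3.1,
$$\tilde f(p)\le r^{k+1}+2np\,e^{-L/(nk)}\le2np\big(3^{-k}+e^{-L/(nk)}\big)=p\cdot o(1).$$

For $p>1/(6n)$, let $m=\lceil\omega/p\rceil$. An arrival joins an express list if it holds fewer than $m$ customers, and joins a reserve list otherwise. Everyone waits in the same room. The express list has priority, and each list is served in order of arrival.

The express list is an $M/M/1/m$ queue. An arrival therefore joins the reserve list with probability $\rho^m/\sum_{i=0}^m\rho^i\le1/m\le p/\omega$.

An express customer leaves by the $m$th service epoch after their arrival. Each of the following events fails with probability at most $a^{-2}$.

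- This epoch occurs within time $6m\le12\omega/p$. Chernoff's bound for the failure is $(2e^{-3})^m$, and $m\ge\omega$.
- At most $14np\omega$ infectious customers are present on arrival. Their number is geometric with ratio at most $np/(1+np)\le e^{-1/(7np)}$.
- At most $36\omega\le216np\omega$ infectious customers arrive within time $12\omega/p$. Their number is Poisson with mean at most $12\omega$.

On these events, the dose of an express customer is at most
$$\frac{12\omega}p\cdot230np\omega=2760n\omega^2<L.$$
Hence $\tilde f(p)/p\le1/\omega+18n/a^2\to0$. ∎

*Remark.* An estimate $\hat p\le1$ between $p$ and a constant multiple of $p$ is enough. If $\hat p\le1/(6n)$, the FCFS bound applies directly. Otherwise, monotonicity gives $f_{\pi_{\hat p}}(p)\le f_{\pi_{\hat p}}(\hat p)=p\cdot o(1)$. We have not optimized the constant, and we do not claim that the order $\log^2a$ is best possible.

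## 7 Conclusion

When exposure adds up, the effect of a single infectious customer does not determine whether a waiting line is safe. For the $M/M/c$ line with a fixed threshold, that criterion suggests logarithmic spare capacity, while FCFS needs square-root spare capacity to eliminate the disease. The best discipline fixed in advance saves only a factor of order $\sqrt{\log a}$, and its requirement depends on the threshold law only through the harmonic mean. Adapting the discipline to the prevalence saves far more.

Several questions remain open. Our results assume Poisson arrivals and exponential service, and it would be useful to know how much an appointment system can lower the requirement. Both of our rules leave the mean wait unchanged but make a few customers wait much longer, so the optimum under a cap on waiting times is also of interest. Finally, the exact staffing order when the prevalence is known is still to be determined.

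## References

[1] F. Baccelli and P. Brémaud. *Elements of Queueing Theory*, 2nd ed. Springer, 2003.

[2] P. S. Dodds and D. J. Watts. A generalized model of social and biological contagion. *Journal of Theoretical Biology* 232 (2005), 587–604.

[3] S. Halfin and W. Whitt. Heavy-traffic limits for queues with many exponential servers. *Operations Research* 29 (1981), 567–588.

[4] R. I. Joh, H. Wang, H. Weiss and J. S. Weitz. Dynamics of indirectly transmitted infectious diseases with immunological threshold. *Bulletin of Mathematical Biology* 71 (2009), 845–862.

[5] K. Kang, S. Doroudi, M. Delasay and A. Wickeham. A queueing-theoretic framework for evaluating transmission risks in service facilities during a pandemic. *Production and Operations Management* 32 (2023), 1453–1470.

[6] L. Kleinrock. A delay dependent queue discipline. *Naval Research Logistics Quarterly* 11 (1964), 329–341.

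[7] L. Newman and J. Pender. When lines become contagious: Analyzing the spread of infection in the M/M/1 queue. arXiv:2610.09019, 2026.

[8] Y. Perlman and U. Yechiali. Reducing risk of infection: The COVID-19 queueing game. *Safety Science* 132 (2020), 104987.

[9] G. St-Onge, H. Sun, A. Allard, L. Hébert-Dufresne and G. Bianconi. Universal nonlinear infection kernel from heterogeneous exposure on higher-order networks. *Physical Review Letters* 127 (2021), 158301.
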